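# Squared Smoothing Newton Methods for Box Constrained Variational Inequality Problems under a Localized $P_0$ Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou, Sun and Qi proved that their squared smoothing Newton methods converge globally when the function $F$ is a $P_0$-function on the whole box and the solution set is nonempty and bounded. We modify these methods, chiefly by clipping the components of $F$ and adding a restart rule, and obtain the same conclusion with a much weaker condition in place of the $P_0$-property. This is a determinant condition imposed only near the solutions of the problems truncated to cubes about the starting point. It involves only the part of the Jacobian that belongs to the vanishing components of $F$. We still assume that $F$ is continuously differentiable and that the solution set is nonempty and bounded; the box may be unbounded. The condition holds at every starting point for $P_0$-functions, and for uniform $P$-functions whose components are multiplied by arbitrary positive smooth weights. It can hold when the Jacobian is nowhere a $P_0$-matrix. Each iteration solves at most one linear system, and convergence to an R-regular solution is superlinear.

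**Key Words** variational inequality problem, smoothing Newton method, $P_0$-function, truncation, topological degree, convergence.

## 1 INTRODUCTION

Let $X=\{y\in\mathbb R^n\mid a\le y\le b\}$, where $a<b$ and infinite bounds are allowed. Let $F$ be an $\mathbb R^n$-valued function that is continuously differentiable on an open set containing $X$. The box constrained variational inequality problem BVIP$(F,X)$ asks for $y^*\in X$ with
$$(y-y^*)^TF(y^*)\ge0\quad\text{for all }y\in X.\tag{1.1}$$
Equivalently, $y_i^*=a_i$ whenever $F_i(y^*)>0$, and $y_i^*=b_i$ whenever $F_i(y^*)<0$. We write $S$ for the solution set. If $\Pi_X$ is the projection onto $X$, the zeros of Robinson's normal map [16],
$$E(x):=F(\Pi_X(x))+x-\Pi_X(x),\tag{1.2}$$
are exactly the points $y-F(y)$ with $y\in S$.

Qi, Sun and Zhou [14] solved $E(x)=0$ by smoothing $\Pi_X$ and treating the smoothing parameters as unknowns in Newton's method. Zhou, Sun and Qi [22] added a regularization term, following work of Facchinei and Kanzow [4], Sun [18] and H.-D. Qi [13]. Their main result [22, Theorem 3.1] assumes that

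* $F$ is a $P_0$-function on $X$, and
* $S$ is nonempty and bounded.

It concludes that the iterates are bounded and that every accumulation point yields a solution. They suggested that these might be the weakest hypotheses then known, and left open the treatment of singular iteration matrices.

Later work on such methods improved the local analysis, treated other cones and introduced other smoothing functions, while retaining a global $P_0$-type hypothesis; see, e.g., [7, 8, 12]. The method of Kanzow and Pieper [9] is defined for arbitrary complementarity problems, but in general it only guarantees stationary points of a merit function.

Homotopy, simplicial and related path-following methods [1, 2, 19, 20, 21] form a different family. They need no sign condition on minors and can pass turning points, so they also solve some problems not covered here. They rely on a bounded domain or another condition that bounds the path, together with a triangulation or a genericity or nondegeneracy assumption.

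The set $S$ depends only on the signs of the $F_i$, whereas the $P_0$-property restricts every principal minor of $F'$ at every point of $X$. We show that most of these restrictions are unnecessary for a line search smoothing Newton method. Fix a starting point $x^0\in X$ and put
$$X(t):=\{y\in X\mid \|y-x^0\|_\infty\le t\},\qquad T:=\{y\mid y\text{ solves BVIP}(F,X(t))\text{ for some }t\ge0\}.\tag{1.3}$$
If each truncated problem has exactly one solution, $T$ is a curve. Our main result, Theorem 3.1, keeps the assumption that $S$ is nonempty and bounded. It replaces the $P_0$-property by a determinant condition near each $y\in T$, involving only the indices $i$ with $F_i(y)=0$. Singular Jacobians and nonisolated solutions are allowed, and no bound on $X$ or $T$ is assumed.

The method of [22] has to be modified for this purpose, since under our hypotheses its first iteration matrix can be singular (Example 4.1).

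Several ingredients are borrowed. The Newton equation and the line search come from [14, 22]. Truncation is classical [3], and solutions on expanding sets are what the simplicial methods of [19, 21] follow. Degree theory was applied to regularized $P_0$-problems by Ravindran and Gowda [15]. Determinant conditions imposed only at solutions occur in uniqueness theorems such as [10]. What we add is a clipped system whose Jacobian is controlled by the local condition on $T$ (Theorem 2.1), and a bound on the iterates that is uniform in the clipping level (Lemma 3.3).

Section 2 introduces the condition and the clipped system. Section 3 gives the methods and their convergence. Section 4 contains sufficient conditions and examples, and Section 5 some final remarks.

We use the following notation. $N=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, $t(y):=\|y-x^0\|_\infty$, and $Q(r):=\{x\in\mathbb R^n\mid t(x)<r\}$. For $L\subseteq N$, $M_{LL}$ is the corresponding principal submatrix of $M$, with determinant $1$ if $L=\emptyset$. We write $\deg(\Phi,U,w)$ for the Brouwer degree of $\Phi$ on a bounded open set $U$ at $w$. We use its homotopy invariance, its additivity, and the fact that at a regular value it is the sum of the signs of $\det\Phi'$ over the preimages [5, Section 2.1].

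## 2 SOME PRELIMINARIES

**Definition 2.1** A square matrix is a *$P_0$-matrix* (*$P$-matrix*) if its principal minors are nonnegative (positive). $F$ is a *$P_0$-function* on $X$ if for any distinct $y,v\in X$ there is an $i$ with $y_i\ne v_i$ and $(y_i-v_i)(F_i(y)-F_i(v))\ge0$. It is a *uniform $P$-function* if, for some $m>0$, $\max_i(y_i-v_i)(F_i(y)-F_i(v))\ge m\|y-v\|^2$ for all $y,v\in X$.

The Jacobian of a $P_0$-function (uniform $P$-function) on $X$ is a $P_0$-matrix ($P$-matrix) at every point of $X$; see [11]. We shall often use the expansion
$$\det\big(\operatorname{diag}(d)+\operatorname{diag}(e)M\operatorname{diag}(c)\big)=\sum_{L\subseteq N}\ \prod_{i\notin L}d_i\ \prod_{i\in L}e_ic_i\ \det M_{LL}.\tag{2.1}$$

A point $y\in X$ belongs to $T$ if and only if it solves BVIP$(F,X(t(y)))$. In particular $S\subseteq T$. For $y\in X$ let
$$Z(y):=\{i\mid F_i(y)=0\},\qquad J(y):=\{i\mid a_i<y_i<b_i,\ |y_i-x_i^0|<t(y)\}.$$
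Thus $J(y)$ is the set of free coordinates of $y$ in $X(t(y))$, and $J(y)\subseteq Z(y)$ for $y\in T$.

**Definition 2.2** Let $y\in T$ and $Z=Z(y)$. The point $y$ is *$P_0$-regular* if there is $\eta>0$ such that
$$\det\big(F'(v)_{ZZ}+D\big)\ge0\tag{2.2}$$
for all $v\in X$ with $\|v-y\|\le\eta$ and all nonnegative diagonal matrices $D$ with $D_{ii}\le\eta$ for $i\in J(y)$. We denote by $\Sigma$ the set of points of $T$ that are not $P_0$-regular.

**Lemma 2.1** *Let $y\in T$ and $Z=Z(y)$. Each of the following conditions implies that $y$ is $P_0$-regular:*

*(a) $F'(v)_{ZZ}$ is a $P_0$-matrix for all $v\in X$ near $y$;*

*(b) $\det F'(y)_{LL}>0$ whenever $J(y)\subseteq L\subseteq Z$.*

**Proof.** Case (a) follows from (2.1). In case (b), let $D'$ be obtained from $D$ by setting the entries outside $J(y)$ to zero. Then
$$\det(F'(v)_{ZZ}+D)=\sum_{J(y)\subseteq L\subseteq Z}\ \prod_{i\in Z\setminus L}D_{ii}\ \det\big(F'(v)_{LL}+D'_{LL}\big).$$
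For small $\eta$ all determinants on the right are positive. ∎

We use the smoothing functions of Gabriel and Moré [6]. Let $\rho$ be any probability density on $\mathbb R$ with $\kappa:=\int|s|\rho(s)\,ds<\infty$. Let $m_i$ be the projection of $\mathbb R$ onto $[a_i,b_i]\cap\mathbb R$, and set
$$q_i(\mu,w):=\int m_i(w-\mu s)\rho(s)\,ds,\qquad \mu\ge0,\ w\in\mathbb R.$$
For quadratic convergence only, we shall need
$$\int_{|s|\ge r}\rho(s)\,ds=O(r^{-2})\quad\text{as }r\to\infty.\tag{2.3}$$
The neural network, Chen–Harker–Kanzow–Smale and uniform densities all satisfy (2.3). The next lemma collects properties of the kind established in [6, 14].

**Lemma 2.2** *(i) $q_i$ is Lipschitz continuous, takes values in $[a_i,b_i]$, and satisfies $|q_i(\mu,w)-m_i(w)|\le\kappa\mu$.*

*(ii) $q_i$ is continuously differentiable for $\mu>0$, with $\partial_wq_i\in[0,1]$. As $(\mu,w)\to(0,\bar w)$, $\partial_wq_i$ tends to $1$ if $a_i<\bar w<b_i$, and to $0$ if $\bar w\notin[a_i,b_i]$.*

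*(iii) As $(\mu,w)\to(0,\bar w)$ with $\mu>0$,*
$$q_i(\mu,w)-m_i(\bar w)-\mu\,\partial_\mu q_i(\mu,w)-(w-\bar w)\,\partial_wq_i(\mu,w)=o(\mu).$$
*Under (2.3) the left side is $O(\mu^2)$.*

**Proof.** Part (i) holds because $m_i$ is nonexpansive with values in $[a_i,b_i]$. Let $\chi$ be the indicator function of $(a_i,b_i)$. By dominated convergence, for $\mu>0$,
$$\partial_wq_i=\int\chi(w-\mu s)\rho(s)\,ds,\qquad\partial_\mu q_i=-\int s\chi(w-\mu s)\rho(s)\,ds.$$
Dominated convergence also gives the continuity of these integrals and the limits in (ii).

The left side in (iii) equals $\int g(w-\mu s)\rho(s)\,ds$, where $g(v)=m_i(v)-m_i(\bar w)-\chi(v)(v-\bar w)$. The function $g$ is constant on each component of $\mathbb R\setminus\{a_i,b_i\}$, and is zero on the components whose closure contains $\bar w$. Hence, for $w$ near $\bar w$, the integral is bounded in absolute value by $C_1\int_{|s|\ge C_2/\mu}\rho(s)\,ds$ with constants $C_1,C_2>0$. This is $o(\mu)$ since $\kappa<\infty$, and $O(\mu^2)$ under (2.3). ∎

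Define the clipping function $h$ by $h(s)=2s-s|s|$ for $|s|\le1$ and $h(s)=\operatorname{sign}s$ otherwise. Its derivative is Lipschitz continuous, and
$$h'(s)=2\sqrt{1-|h(s)|}.\tag{2.4}$$
For $\tau\in(0,1]$ and $z=(u,x)\in\mathbb R_+\times\mathbb R^n$, let
$$f_i^\tau(y):=h(F_i(y)/\tau),\qquad p_i^\tau(z):=q_i(\tau u,x_i),\qquad i\in N,$$
$$G_\tau(z):=(1-u)\big[f^\tau(p^\tau(z))+x-p^\tau(z)\big]+u(x-x^0),\qquad H_\tau(z):=\begin{pmatrix}u\\ G_\tau(z)/\tau\end{pmatrix}.\tag{2.5}$$
Since $p^\tau(z)\in X$, the function $F$ is evaluated only on $X$. The components of $f^\tau$ and $F$ have the same signs, so BVIP$(f^\tau,X)$ also has solution set $S$. Its normal map is $G_\tau(0,\cdot)$. Consequently
$$H_\tau(u,x)=0\iff u=0\ \text{ and }\ x=y-f^\tau(y)\text{ for some }y\in S,\tag{2.6}$$
and in that case $y=\Pi_X(x)$.

Because $x^0\in X$, we have $(x_i-m_i(x_i))(x_i-x_i^0)\ge0$. Together with $|f_i^\tau|\le1$ and Lemma 2.2(i), this gives
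$$\operatorname{sign}(x_i-x_i^0)\,[G_\tau(u,x)]_i\ge u|x_i-x_i^0|-1-\kappa,\qquad u\in[0,1].\tag{2.7}$$

The map $H_\tau$ is continuously differentiable for $u>0$. Let $\Theta_\tau(z)$ be the determinant of the Jacobian of $G_\tau$ with respect to $x$, so that $\det H_\tau'(z)=\tau^{-n}\Theta_\tau(z)$. For $u\in(0,1]$ put $p=p^\tau(z)$ and
$$c_i=\partial_wq_i(\tau u,x_i),\qquad d_i=1-(1-u)c_i\in[u,1],\qquad e_i=\frac{(1-u)c_i}{\tau}\,h'\!\Big(\frac{F_i(p)}{\tau}\Big)\ge0.$$
Differentiating (2.5) and using (2.1), we obtain
$$\Theta_\tau(z)=\det\big(\operatorname{diag}(d)+\operatorname{diag}(e)F'(p)\big).\tag{2.8}$$

**Theorem 2.1** *Let $\tau_l\in(0,1]$ and $z^l=(u_l,x^l)\in[0,1]\times\mathbb R^n$, $l\ge1$, satisfy*
$$\tau_l\to0,\qquad z^l\to(\bar u,\bar x),\qquad G_{\tau_l}(z^l)\to0.$$
*Put $\bar y=\Pi_X(\bar x)$. Then*

*(i) $\bar y\in T$ and $t(\bar x)\le t(\bar y)+1$. If $\bar u=0$, then $\bar y\in S$.*

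*(ii) If all $u_l>0$ and $\bar y$ is $P_0$-regular, then $\liminf_{l}\Theta_{\tau_l}(z^l)/u_l^n>0$.*

**Proof.** The points $p^l:=p^{\tau_l}(z^l)$ tend to $\bar y$. Pass to a subsequence, which in case (ii) realizes the lower limit, such that $f^{\tau_l}(p^l)\to\xi\in[-1,1]^n$. Then $\xi_i=\operatorname{sign}F_i(\bar y)$ whenever $F_i(\bar y)\ne0$. Write $Z=Z(\bar y)$ and $J=J(\bar y)$.

(i) Taking limits in (2.5) gives
$$\bar x-x^0=(1-\bar u)(\bar y-x^0-\xi),$$
so $t(\bar x)\le t(\bar y)+1$. If $\bar u=1$, then $\bar y=x^0\in T$ and $J=\emptyset$.

Suppose that $\bar u<1$. With $\nu=\bar u/(1-\bar u)$ and $w=(\bar x-\bar y)/(1-\bar u)$, the last equation becomes
$$w+\nu(\bar y-x^0)=-\xi.\tag{2.9}$$
Here $w_i<0$ only if $\bar y_i=a_i$, and $w_i>0$ only if $\bar y_i=b_i$. Hence $w_i(\bar y_i-x_i^0)\ge0$ for all $i$, and (2.9) implies $\nu\,t(\bar y)\le1$.

Let $F_i(\bar y)>0$, so that $\xi_i=1$. There are two possibilities:

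* $w_i<0$, and then $\bar y_i=a_i$;
* $w_i=0$ and $\nu(x_i^0-\bar y_i)=1$, and then $\bar y_i=x_i^0-t(\bar y)$.

In both cases $\bar y_i$ is at its lower bound in $X(t(\bar y))$. Symmetrically, $\bar y_i$ is at its upper bound if $F_i(\bar y)<0$. Thus $\bar y\in T$. If $\bar u=0$, then $\nu=0$ and only the first possibility occurs, so $\bar y\in S$.

(ii) Let $c,d,e$ be the vectors in (2.8) at $z^l$. For $i\notin Z$ we have $|F_i(p^l)|>\tau_l$, and hence $e_i=0$, for all large $l$.

For $i\in J$ we have $\bar u<1$ and $\bar x_i=\bar y_i\in(a_i,b_i)$. Hence $c_i\to1$, $w_i=0$ and $|\xi_i|=\nu|\bar y_i-x_i^0|<1$. By (2.4), $e_i\to\infty$.

Take $\eta$ from Definition 2.2, and decrease it if necessary so that $-\eta$ is not an eigenvalue of $F'(\bar y)_{JJ}$. Let $l$ be so large that $\|p^l-\bar y\|\le\eta$, that $e_i=0$ for $i\notin Z$, and that $\eta e_i\ge1\ge d_i$ for $i\in J$. For $\alpha,\beta\in\mathbb R^Z$ define
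$$\Phi(\alpha,\beta):=\det\big(\operatorname{diag}(\alpha)+\operatorname{diag}(\beta)F'(p^l)_{ZZ}\big).$$
This function is linear in each pair $(\alpha_i,\beta_i)$. It is nonnegative whenever $\alpha,\beta\ge0$ and $\alpha_i\le\eta\beta_i$ for $i\in J$. Indeed, for $\beta>0$ this is (2.2) with $D_{ii}=\alpha_i/\beta_i$, and the general case follows by continuity.

Now split the pairs $(d_i,e_i)$ as
$$(d_i,\,d_i/\eta)+(0,\,e_i-d_i/\eta)\quad(i\in J),\qquad (d_i,0)+(0,e_i)\quad(i\in Z\setminus J),$$
and expand $\Phi(d_Z,e_Z)$. All resulting terms are nonnegative. Keeping only the term formed from the first summands, we get
$$\Theta_{\tau_l}(z^l)=\Phi(d_Z,e_Z)\prod_{i\notin Z}d_i\ \ge\ \det\big(I+\eta^{-1}F'(p^l)_{JJ}\big)\prod_{i\in N}d_i .$$
The determinant on the right is nonnegative, being a value of $\Phi$ at an admissible point. Its limit is nonzero by the choice of $\eta$, and hence positive. Since $d_i\ge u_l$, the assertion follows. ∎

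## 3 A CLASS OF CLIPPED SQUARED SMOOTHING NEWTON METHODS

Let $\psi_\tau(z):=\|H_\tau(z)\|^2$ and $\bar z:=(1,0)\in\mathbb R\times\mathbb R^n$.

**Algorithm 3.1**

**Step 0.** Choose $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$ and $\Lambda>0$. Choose sequences $\tau_j\in(0,1]$ and $R_j>0$ with $\tau_j\to0$ and $R_j\to\infty$. Set $z^0:=(1,x^0)$ and $j:=k:=0$.

**Step 1.** Set $\tau:=\tau_j$ and $y^k:=p^\tau(z^k)$, where $z^k=(u_k,x^k)$. If
$$|\Theta_\tau(z^k)|<\tau u_k^n\qquad\text{or}\qquad t(x^k)>R_j,\tag{3.1}$$
then restart: set $\hat y^j:=y^k$ and $z^{k+1}:=z^0$, increase $j$ by one, and go to Step 4.

**Step 2.** Find $\Delta z^k=(\Delta u_k,\Delta x^k)$ from
$$H_\tau(z^k)+H_\tau'(z^k)\Delta z^k=\gamma\psi_\tau(z^k)\bar z.\tag{3.2}$$

**Step 3.** Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ such that $\lambda\|\Delta x^k\|_\infty\le\Lambda$ and
$$\psi_\tau(z^k+\lambda\Delta z^k)\le[1-2\sigma(1-\gamma)\lambda]\,\psi_\tau(z^k).\tag{3.3}$$
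Set $z^{k+1}:=z^k+\lambda_k\Delta z^k$.

**Step 4.** Increase $k$ by one and return to Step 1.

**Remark.** Equation (3.2) reduces to one linear system of order $n$. An LU factorization of its matrix also supplies $\Theta_\tau(z^k)$. No constant of the problem is needed to choose the parameters.

We call the iterates examined in Step 1 with a given value of $j$ the *$j$th cycle*.

**Lemma 3.1** *For every continuously differentiable $F$, Algorithm 3.1 is well defined. In a cycle with parameter $\tau$ the following hold.*

*(i) The values $\psi_\tau(z^k)$ decrease from $1$, and*
$$0<\gamma\psi_\tau(z^k)\le u_k\le1,\qquad\|G_\tau(z^k)\|\le\tau.$$
*If $z^{k+1}$ belongs to the same cycle, then $u_{k+1}\ge\gamma\psi_\tau(z^k)$.*

*(ii) If the cycle is infinite, it is bounded and $\psi_\tau(z^k)\to0$.*

**Proof.** We drop the subscript $\tau$. Since $G(z^0)=0$, we have $\psi(z^0)=1$, and the displayed inequalities hold at $z^0$.

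Suppose that they hold at $z^k$ and that there is no restart. Then $H'(z^k)$ is nonsingular. The first row of (3.2) reads $u_k+\Delta u_k=\gamma\psi(z^k)$, so $u\in[\gamma\psi(z^k),u_k]$ along the segment from $z^k$ to $z^k+\Delta z^k$. Moreover,
$$\psi'(z^k)\Delta z^k=-2\psi(z^k)+2\gamma u_k\psi(z^k)\le-2(1-\gamma)\psi(z^k).\tag{3.4}$$
Thus Step 3 terminates, and $u_{k+1}\ge\gamma\psi(z^k)\ge\gamma\psi(z^{k+1})$. Also $\psi(z^{k+1})\ge u_{k+1}^2>0$, and $\psi(z^{k+1})\le1$ gives $\|G(z^{k+1})\|\le\tau$. This proves (i) by induction.

An infinite cycle is bounded by the second test in (3.1). Suppose that $\psi(z^k)$ has a positive limit. Then $u_k$ is bounded away from zero, and by the first test so is $|\det H'(z^k)|$. Hence the directions $\Delta z^k$ are bounded, and the segments above lie in a compact subset of $\{u>0\}$. On this set $\psi'$ is uniformly continuous. By (3.4), the step lengths $\lambda_k$ are therefore bounded away from zero. Then (3.3) forces $\psi(z^k)\to0$, a contradiction. ∎

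It remains to control the restarts. If $S$ is bounded, then $E^{-1}(0)$ is compact, and we define
$$\operatorname{ind}S:=\deg(E,Q(r),0)\quad\text{for all large }r.$$

**Lemma 3.2** *Let $S$ be nonempty and bounded, and let $r\ge2+\max_{y\in S}t(y)$. There is $\varepsilon\in(0,1)$ such that, for all $\tau\in(0,\varepsilon]$ and $u\in[0,\varepsilon]$,*

*(i) $\|G_\tau(u,x)\|>\varepsilon$ whenever $r\le t(x)\le r+\Lambda$;*

*(ii) $\deg(G_\tau(u,\cdot),Q(r),w)=\operatorname{ind}S$ whenever $\|w\|\le\varepsilon$.*

*If in addition every point of $S$ is $P_0$-regular, then $\operatorname{ind}S\ge1$.*

**Proof.** Suppose that (i) fails for every $\varepsilon$. Then there is a sequence as in Theorem 2.1 with $\bar u=0$ and $t(\bar x)\ge r$. That theorem gives $\bar y\in S$ and $t(\bar x)\le r-1$, a contradiction.

By (i), the homotopy $G_\tau(\theta u,\cdot)-\theta w$, $\theta\in[0,1]$, has no zero on the boundary of $Q(r)$. So the degree in (ii) equals $\deg(G_\tau(0,\cdot),Q(r),0)$. Next, the functions $F_\theta=\theta F+(1-\theta)f^\tau$ all have the same componentwise signs. The zeros of their normal maps are therefore the points $y-F_\theta(y)$, $y\in S$. These are bounded uniformly in $\theta\in[0,1]$, and lie in $Q(r)$ when $\theta=0$. Homotopy invariance on a large cube proves (ii).

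For the last assertion, take $y^*\in S$ and $\tau_l\to0$. The point $\tilde x^l=y^*-f^{\tau_l}(y^*)\in Q(r)$ is a zero of $G_{\tau_l}(0,\cdot)$. By continuity we can choose $u_l\in(0,\tau_l]$ so that $w^l:=G_{\tau_l}(u_l,\tilde x^l)$ satisfies $\|w^l\|\le\tau_l$.

For large $l$, we have $\Theta_{\tau_l}(u_l,x)>0$ at every $x\in Q(r)$ with $G_{\tau_l}(u_l,x)=w^l$. Otherwise a convergent subsequence of exceptions would contradict Theorem 2.1, because its point $\bar y$ would lie in $S$. So $\deg(G_{\tau_l}(u_l,\cdot),Q(r),w^l)$ is the number of such $x$, and $\tilde x^l$ is one of them. Now apply (ii). ∎

The next lemma takes the place of the level set arguments used for $P_0$-functions. Under its hypotheses the maps $G_\tau(u,\cdot)$ need not be injective.

**Lemma 3.3** *Suppose that $S\cup\Sigma$ is bounded and $\operatorname{ind}S\ge1$. Then there are $R$ and $j_0$ such that $x^k\in Q(R)$ for every iterate of every cycle $j\ge j_0$.*

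**Proof.** The set $S$ is nonempty because its index is nonzero. Let $r=2+\sup\{t(y)\mid y\in S\cup\Sigma\}$, take $\varepsilon$ from Lemma 3.2, and put
$$u_-:=\gamma\varepsilon^2,\qquad R:=r+(3+\kappa)/u_-.$$
Let $u\in[u_-,1]$, $\|w\|\le1$ and $x\notin Q(R)$. By (2.7), at an index with $|x_i-x_i^0|=t(x)$ we have
$$(x_i-x_i^0)\big([G_\tau(u,x)]_i-w_i\big)>0.$$
Hence all solutions of $G_\tau(u,x)=w$ lie in $Q(R)$. The linear homotopy from $G_\tau(u,x)-w$ to $x-x^0$ also gives
$$\deg(G_\tau(u,\cdot),Q(R),w)=1.\tag{3.5}$$

Consider the sets
$$B_\tau:=\{(u,x)\mid u_-\le u\le\varepsilon,\ \|G_\tau(u,x)\|\le\tau,\ x\notin Q(r)\},$$
which are contained in $[u_-,\varepsilon]\times Q(R)$. We show in two steps that they are empty for small $\tau$.

First, there is $\bar\tau\in(0,\varepsilon]$ such that $\Theta_\tau>0$ on $B_\tau$ for all $\tau\le\bar\tau$. If not, we obtain a sequence as in Theorem 2.1 with $\Theta_{\tau_l}(z^l)\le0$ and $t(\bar x)\ge r$. By part (i) of that theorem, $\bar y\in T$ and $t(\bar y)\ge r-1$. Thus $\bar y\notin\Sigma$, which contradicts part (ii).

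Second, suppose that $\tau\le\bar\tau$ and $(u,x)\in B_\tau$. Put $w=G_\tau(u,x)$ and $U=Q(R)\setminus\overline{Q(r)}$. By Lemma 3.2(i), $G_\tau(u,\cdot)$ does not take the value $w$ on the boundary of $Q(r)$. In particular $x\in U$. Every preimage $x'\in U$ of $w$ satisfies $(u,x')\in B_\tau$ and so has a positive Jacobian determinant. Hence $\deg(G_\tau(u,\cdot),U,w)\ge1$. Additivity, (3.5) and Lemma 3.2(ii) now give
$$1=\operatorname{ind}S+\deg(G_\tau(u,\cdot),U,w)\ge2.$$
This contradiction shows that $B_\tau=\emptyset$.

Finally, consider a cycle with $\tau=\tau_j\le\bar\tau$. An iterate with $\psi_\tau(z^k)>\varepsilon^2$ has $u_k\ge u_-$ and $\|G_\tau(z^k)\|\le1$ by Lemma 3.1. So $x^k\in Q(R)$.

Let $z^m$ be the first iterate of the cycle, if there is one, with $\psi_\tau(z^m)\le\varepsilon^2$. It is not the initial point of the cycle, so
$$u_-\le\gamma\psi_\tau(z^{m-1})\le u_m\le\varepsilon.$$
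Since $B_\tau=\emptyset$, we get $x^m\in Q(r)$. All later iterates of the cycle have $u_k\le\varepsilon$ and $\|G_\tau(z^k)\|\le\varepsilon$. By Lemma 3.2(i) they avoid the shell $r\le t(x)\le r+\Lambda$. As each step has length at most $\Lambda$ in the maximum norm, they remain in $Q(r)\subseteq Q(R)$. ∎

**Proposition 3.1** *Suppose that $S\cup\Sigma$ is bounded and $\operatorname{ind}S\ge1$; both conditions hold if $X$ is bounded. Then $\{z^k\}$ and $\{y^k\}$ are bounded, and exactly one of the following occurs:*

*(a) There are finitely many restarts, and every accumulation point of $\{z^k\}$ has the form $(0,x^*)$ with $\Pi_X(x^*)\in S$.*

*(b) There are infinitely many restarts, and every accumulation point of $\{\hat y^j\}$ belongs to $\Sigma$.*

**Proof.** If $X$ is bounded, then $E(x)-x$ is bounded, so $\operatorname{ind}S=1$.

If there are finitely many restarts, the last cycle is infinite. Boundedness and (a) then follow from Lemma 3.1(ii) and (2.6).

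Otherwise every cycle is finite, and Lemma 3.3 shows that the whole sequence is bounded. For large $j$ we have $R_j\ge R$, so the last point $\hat z^j=(\hat u_j,\hat x^j)$ of the $j$th cycle satisfies
$$|\Theta_{\tau_j}(\hat z^j)|/\hat u_j^{\,n}<\tau_j,\qquad\|G_{\tau_j}(\hat z^j)\|\le\tau_j.$$
Let $\hat y$ be an accumulation point of $\{\hat y^j\}$. Along a suitable subsequence, $\hat z^j\to(\bar u,\bar x)$ with $\Pi_X(\bar x)=\hat y$. By Theorem 2.1, $\hat y$ lies in $T$ and is not $P_0$-regular. ∎

**Assumption 3.1** *(i) Every point of $T$ is $P_0$-regular.*

*(ii) $S$ is nonempty and bounded.*

**Theorem 3.1** *Under Assumption 3.1, Algorithm 3.1 restarts only finitely many times and the sequence $\{z^k\}$ is bounded. Every accumulation point has the form $(0,x^*)$, where $\Pi_X(x^*)$ solves (1.1). In particular $\operatorname{dist}(y^k,S)\to0$.*

**Proof.** We have $\Sigma=\emptyset$, and $\operatorname{ind}S\ge1$ by Lemma 3.2. So Proposition 3.1 applies. Its alternative (b) is impossible, since the bounded sequence $\{\hat y^j\}$ would have an accumulation point in $\Sigma$. Thus (a) holds. The last assertion follows from boundedness and the continuity of $p^\tau$ for the final value of $\tau$. ∎

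We turn to the rate of convergence. For $y^*\in S$ let $K=\{i\mid a_i<y_i^*<b_i\}$. The solution $y^*$ is *R-regular* if the minors $\det F'(y^*)_{LL}$ with $K\subseteq L\subseteq Z(y^*)$ are nonzero and have the same sign. By Schur's determinant formula, this is Robinson's condition [17] as used in [22].

**Theorem 3.2** *Let Assumption 3.1 hold, and let $z^*=(0,x^*)$ be an accumulation point of $\{z^k\}$ such that $y^*=\Pi_X(x^*)$ is R-regular. Then $z^k\to z^*$, and*
$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|),\qquad u_{k+1}=o(u_k).$$
*If, in addition, $F'$ is Lipschitz continuous near $y^*$ and (2.3) holds, then*
$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2),\qquad u_{k+1}=O(u_k^2).$$

**Proof.** The argument follows [14]. We work in the last cycle and drop the index $\tau$ from $H$, $\psi$, $p$ and $f$. Throughout, $z\to z^*$ with $u>0$.

By (2.5), $H(z)$ is a continuously differentiable function of $(z,p(z))$, and $p$ is Lipschitz continuous. Lemma 2.2(iii) and the chain rule give
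$$H(z)-H'(z)(z-z^*)=o(\|z-z^*\|).\tag{3.6}$$
Under the additional hypotheses the outer function has a locally Lipschitz derivative, and the right side is $O(\|z-z^*\|^2)$.

Next we show that $H'(z)^{-1}$ exists and is bounded. Take any sequence $z\to z^*$ along which the vector $c$ in (2.8) converges, say to $\bar c$. Since $x^*=y^*-f(y^*)$, Lemma 2.2(ii) gives $\bar c_i=1$ for $i\in K$ and $\bar c_i=0$ for $i\notin Z(y^*)$. By (2.1),
$$\Theta_\tau(z)\to\sum_{K\subseteq L\subseteq Z(y^*)}\ \prod_{i\notin L}(1-\bar c_i)\prod_{i\in L}\frac{2\bar c_i}{\tau}\ \det F'(y^*)_{LL}.$$
The coefficients are nonnegative, and the one for $L=\{i\mid\bar c_i>0\}$ is positive. By R-regularity the limit is nonzero. Thus $\det H'(z)$ is bounded away from zero near $z^*$. As $H'(z)$ is bounded, so is its inverse.

It follows from (3.6) that $\|H(z)\|$ and $\|z-z^*\|$ are bounded by constant multiples of each other. For $z^k$ near $z^*$, (3.2) and (3.6) yield
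$$z^k+\Delta z^k-z^*=H'(z^k)^{-1}\big[H'(z^k)(z^k-z^*)-H(z^k)+\gamma\psi(z^k)\bar z\big]=o(\|z^k-z^*\|).$$
Therefore $\psi(z^k+\Delta z^k)=o(\psi(z^k))$ and $\|\Delta x^k\|_\infty\le\Lambda$, so $\lambda_k=1$. Once an iterate is close enough to $z^*$, all later steps are full steps and the sequence converges superlinearly. It converges quadratically under the additional hypotheses.

Finally, $u_{k+1}=\gamma\psi(z^k)$ for all large $k$. The estimates for $u_k$ follow from $\psi(z^k)=o(\psi(z^{k-1}))$ and $\psi(z^k)=O(\psi(z^{k-1})^2)$, respectively. ∎

## 4 SUFFICIENT CONDITIONS AND EXAMPLES

Assumption 3.1(i) depends on $x^0$ through $T$. It can often be verified without knowing $T$.

**Proposition 4.1** *Assumption 3.1(i) holds for every $x^0\in X$ in each of the following cases:*

*(i) For every $y\in X$, $F'(v)_{Z(y)Z(y)}$ is a $P_0$-matrix for all $v\in X$ near $y$.*

*(ii) $F$ is a $P_0$-function on $X$.*

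*(iii) For every $y\in X$, $F'(y)_{Z(y)Z(y)}$ is a $P$-matrix.*

*(iv) $F_i=\omega_i\tilde F_i$ for $i\in N$, where $\omega_i$ and $\tilde F$ are continuously differentiable, $\omega_i>0$, and $\tilde F$ satisfies (iii). For instance, $\tilde F$ may be a uniform $P$-function.*

*(v) $F$ is strongly pseudomonotone on an open convex set containing $X$. That is, for some $m>0$ and all $y,v$ in this set, $F(y)^T(v-y)\ge0$ implies $F(v)^T(v-y)\ge m\|v-y\|^2$.*

**Proof.** Case (i) is Lemma 2.1(a), and both (ii) and (iii) imply (i).

In case (iv), $F$ and $\tilde F$ have the same sets $Z(y)$, and $F_i'(y)=\omega_i(y)\tilde F_i'(y)$ for $i\in Z(y)$. So $F$ satisfies (iii).

In case (v), let $d$ be supported on $Z(y)$. Then $F(y)^Td=0$, so $F(y+sd)^Td\ge ms\|d\|^2$ for small $s>0$. Dividing by $s$ and letting $s\downarrow0$ gives $d^TF'(y)d\ge m\|d\|^2$. Again (iii) holds. ∎

By case (ii), Theorem 3.1 covers every problem covered by [22, Theorem 3.1]. The next result gives a sufficient condition that does not mention derivatives: Assumption 3.1(i) holds if the truncated problems have connected solution sets, and keep this property under all sufficiently small affine perturbations of $F$.

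**Proposition 4.2** *If $\Sigma\ne\emptyset$, then there are affine maps $A$ with arbitrarily small coefficients such that BVIP$(F+A,X(t))$ has a disconnected solution set for some $t>0$.*

**Proof.** Let $y\in\Sigma$. By Lemma 2.1(b), there is a nonempty $L$ with $J(y)\subseteq L\subseteq Z(y)$ and $\det F'(y)_{LL}\le0$. For each $i\notin L$, the coordinate $y_i$ is at a bound of $X(t(y))$. Select such a bound, taking the lower one if $F_i(y)>0$ and the upper one if $F_i(y)<0$.

Let $t$ be slightly larger than $t(y)$, so that $X(t)$ has nonempty interior. Choose $v\in X(t)$ close to $y$, with $v_i$ strictly between the bounds of $X(t)$ for $i\in L$, and at the selected bound of $X(t)$ for $i\notin L$.

We can now choose $A(v)$ and $A'$ so that $\tilde F=F+A$ has the following properties:

* $\tilde F_i(v)=0$ for $i\in L$;
* for $i\notin L$, $\tilde F_i(v)$ is positive at a lower bound and negative at an upper bound;
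* $\det\tilde F'(v)_{LL}<0$.

Both $A(v)$ and $A'$ can be made arbitrarily small by taking $v$ close to $y$. For $A'$ this uses the fact that a matrix with nonpositive determinant is a limit of matrices with negative determinant.

The normal map of BVIP$(\tilde F,X(t))$ is continuously differentiable near its zero $v-\tilde F(v)$, with Jacobian determinant $\det\tilde F'(v)_{LL}$ there. So this zero is isolated and has local degree $-1$. The total degree is $1$ because $X(t)$ is bounded. Hence $v$ is an isolated solution and is not the only one. ∎

The following examples show that Assumption 3.1 is strictly weaker than the hypotheses of [22].

**Example 4.1** Let $X=\mathbb R$ and $F(y)=y(2+\sin y)$. Then $S=\{0\}$ and $F'(0)=2$. By Proposition 4.1(iii), Theorems 3.1 and 3.2 apply from every starting point.

On the other hand, $F'$ takes every real value, so $F(y)+cy$ is not a $P_0$-function for any constant $c$. The first iteration matrix of [22] has determinant $F'(p)+c$, where $c>0$ is the initial regularization weight and $p$ ranges over $\mathbb R$ with the starting point. Whatever the parameters, that matrix is singular for some starting point.

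**Example 4.2** Consider a Cournot oligopoly with $X=\mathbb R^n_+$ and
$$F_i(y)=g_i'(y_i)-\pi(Y)-y_i\pi'(Y),\qquad Y=y_1+\dots+y_n.$$
Assume that the costs $g_i$ and the inverse demand $\pi$ are twice continuously differentiable. Let each $g_i$ be convex and nondecreasing, and let $\pi$ be positive and log-concave with $\pi'<0$. Then
$$F'(y)=\operatorname{diag}(\alpha)+\beta\,(1,\dots,1),\qquad\alpha_i=g_i''-\pi'>0,\qquad\beta_i=-\pi'-y_i\pi'',$$
where $\beta$ is a column vector. If $F_i(y)=0$, then $y_i\le\pi/|\pi'|$. Since $\pi''\le(\pi')^2/\pi$, it follows that $\beta_i\ge0$. Thus, for $L\subseteq Z(y)$,
$$\det F'(y)_{LL}=\Big(1+\sum_{i\in L}\beta_i/\alpha_i\Big)\prod_{i\in L}\alpha_i>0.$$
So Theorem 3.1 applies from every starting point whenever $S$ is nonempty and bounded.

For instance, take $\pi(Y)=e^{-Y}$ and linear costs with positive slopes. Then $F_i(y)>0$ for $y_i\ge1$, so $S$ coincides with the nonempty solution set on $[0,1]^n$. Here $\partial F_i/\partial y_i=(2-y_i)e^{-Y}$, so $F$ is not a $P_0$-function on $X$.

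**Example 4.3** Let $X=\mathbb R^2$, $x^0=(2,1)$ and $F_2(y)=2y_2-y_1$. Let $F_1$ be any continuously differentiable function with $F_1(2s,s)=s$ for all $s$. Then $S=\{0\}$.

A solution on $X(t)$ must have $y_2=y_1/2$, and then $y_1=\max\{2-t,0\}$. So $T$ is the segment from $x^0$ to $0$. At its nonzero points, $Z(y)=\{2\}$ and $\partial F_2/\partial y_2=2$. At the origin, $J(0)=\{2\}$ and $\det F'(0)=\frac{d}{ds}F_1(2s,s)=1$. By Lemma 2.1(b), Assumption 3.1 holds, although $F_1$ is arbitrary off one line. For $F_1(y)=3y_2-y_1$ the Jacobian is nowhere a $P_0$-matrix.

**Remark.** Proposition 3.1 also applies to problems with several isolated solutions. If $X$ is bounded and $\Sigma\subseteq S$, it shows that either $\operatorname{dist}(y^k,S)\to0$ or $\operatorname{dist}(\hat y^j,S)\to0$. For $n=2$, the inclusion $\Sigma\subseteq S$ holds whenever $\partial F_i/\partial y_i>0$ on $\{F_i=0\}$ for $i=1,2$, because $Z(y)$ has at most one element at a nonsolution. An example is $F(y)=(y_1-2y_2,\ y_2-2y_1)$ on $[-1,1]^2$, which has three solutions.

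## 5 CONCLUSIONS

For problems with a nonempty bounded solution set, we have extended the global convergence theorem of [22] from $P_0$-functions to functions that satisfy the local condition (2.2) on the set $T$ of truncated solutions. The modified methods still solve at most one linear system per iteration, evaluate $F$ only on $X$, and converge superlinearly at R-regular solutions. Singular iteration matrices are handled by restarting with a smaller clipping parameter, and under Assumption 3.1 this happens only finitely often.

We have not bounded the number of restarts, and we have not tested the methods numerically. Proposition 4.1 does not cover general pseudomonotone functions or general positive componentwise multiples of $P_0$-functions. Whether a line search method of this type can treat those degenerate classes remains to be seen.

## References

[1] S. C. Billups and L. T. Watson, A probability-one homotopy algorithm for nonsmooth equations and mixed complementarity problems, *SIAM J. Optim.* 12 (2002), 606–626.

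[2] C. Daskalakis, N. Golowich, S. Skoulakis and M. Zampetakis, STay-ON-the-Ridge: guaranteed convergence to local minimax equilibrium in nonconvex-nonconcave games, arXiv:2210.09769.

[3] B. C. Eaves, On the basic theorem of complementarity, *Math. Program.* 1 (1971), 68–75.

[4] F. Facchinei and C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, *SIAM J. Control Optim.* 37 (1999), 1150–1161.

[5] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[6] S. A. Gabriel and J. J. Moré, Smoothing of mixed complementarity problems, in *Complementarity and Variational Problems: State of the Art*, SIAM, 1997, 105–116.

[7] S. Hayashi, Global convergence of sequential injective algorithm for weakly univalent vector equation: application to regularized smoothing Newton algorithm, Optimization Online, 2015.

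[8] Z.-H. Huang, L. Qi and D. Sun, Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP, *Math. Program.* 99 (2004), 423–441.

[9] C. Kanzow and H. Pieper, Jacobian smoothing methods for nonlinear complementarity problems, *SIAM J. Optim.* 9 (1999), 342–373.

[10] C. D. Kolstad and L. Mathiesen, Necessary and sufficient conditions for uniqueness of a Cournot equilibrium, *Rev. Econom. Stud.* 54 (1987), 681–690.

[11] J. J. Moré and W. C. Rheinboldt, On P- and S-functions and related classes of $n$-dimensional nonlinear mappings, *Linear Algebra Appl.* 6 (1973), 45–68.

[12] E. H. Osmani, M. Haddou, L. Abdallah and N. Bensalem, A new smoothing method for nonlinear complementarity problems involving $P_0$ function, arXiv:2202.10234.

[13] H.-D. Qi, A regularized smoothing Newton method for box constrained variational inequality problems with $P_0$-functions, *SIAM J. Optim.* 10 (2000), 315–330.

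[14] L. Qi, D. Sun and G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Math. Program.* 87 (2000), 1–35.

[15] G. Ravindran and M. S. Gowda, Regularization of $P_0$-functions in box variational inequality problems, *SIAM J. Optim.* 11 (2000), 748–760.

[16] S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.* 17 (1992), 691–714.

[17] S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.* 5 (1980), 43–62.

[18] D. Sun, A regularization Newton method for solving nonlinear complementarity problems, *Appl. Math. Optim.* 40 (1999), 315–339.

[19] A. J. J. Talman and Y. Yamamoto, A simplicial algorithm for stationary point problems on polytopes, *Math. Oper. Res.* 14 (1989), 383–399.

[20] G. van der Laan and A. J. J. Talman, Simplicial approximation of solutions to the nonlinear complementarity problem with lower and upper bounds, *Math. Program.* 38 (1987), 1–15.

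[21] A. H. Wright, The octahedral algorithm, a new simplicial fixed point algorithm, *Math. Program.* 21 (1981), 47–69.

[22] G. Zhou, D. Sun and L. Qi, Numerical experiments for a class of squared smoothing Newton methods for box constrained variational inequality problems, in M. Fukushima and L. Qi (eds.), *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999, 421–441.
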